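# When is the mean of a sample of random networks an extremal graph?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fréchet mean summarizes a sample of networks by a single network. It is known to lose the topology of the sample under the Hamming distance, and the resistance and diffusion distances have been proposed as remedies. We analyze these means, taken over unweighted networks, for dense stochastic blockmodels.

We characterize the monotone functions of the Laplacian that yield a faithful mean, and prove that both remedies fail. We then identify the network that they return. At average density $1-1/M$, the resistance mean is the complete $M$-partite Turán graph, which erases weak planted communities. For Erdős–Rényi networks of density $2/5$, $5/16$ and $11/50$, the short-time diffusion mean is a blow-up of the pentagon, the Clebsch graph and the Higman–Sims graph. The last result rests on a new sharp lower bound for the number of four-cycles in regular triangle-free graphs.

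*Keywords:* Fréchet mean; statistical network analysis; extremal graph theory.

## 1 Introduction

The Fréchet mean of a sample of networks is the network with the smallest average squared distance to the sample. Unlike the average adjacency matrix, it is an object of the same kind as the data, so one can read its communities or count its triangles [9]. These features are informative only if they come from the sample.

Meyer [11] asked which distances guarantee this, and concluded that the effective resistance distance does. We show that the resistance and diffusion means create large-scale structure that is absent from the data.

The reason is that averaging removes the noise from the sample, while an unweighted network must still have entries $0$ and $1$. This forces a fixed amount of energy into its spectrum. The minimizer moves that energy to the eigenvalues that the distance sees least, and thereby solves a problem in extremal graph theory.

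### 1.1 Relation to existing work

**Fréchet means of random networks.** The Hamming mean thresholds the edge probabilities at $1/2$ [10, 11]. For the Frobenius distance between Laplacians, Feng, Tang and Hu [5] show that the Erdős–Rényi mean is constrained only through its degrees. The diffusion distance of Hammond et al. [7] is used to define mean networks in [9].

For the resistance distance [12], Theorem 2 of [11] identifies the mean with the expected adjacency matrix. Its proof minimizes over arbitrary matrices of resistances, which is a relaxation. We keep the constraint in the definition given in [11], that the mean be an unweighted network. We know of no earlier determination of such a mean for the resistance or diffusion distance.

**Four-cycles in triangle-free graphs.** Razborov [14] asked for the least density of four-cycles in a triangle-free graph of given edge density. He found it at density $5/16$ by a computer-assisted proof, and noted that no other nontrivial value seemed to be known. For regular graphs, we prove by hand a bound that is also sharp at $11/50$.

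Our bound follows the Krein curve, which Razborov [13] used to bound the minimum codegree. Our proof is guided by the fact that the common neighbourhoods of independent triples have constant size when the Krein bound is attained [2].

**Borrowed tools.** Our expansion of the resistance refines that of von Luxburg, Radl and Hein [15]. The triple count in Lemma 5 goes back to Goodman [6]. Bounding an energy by Hermite interpolation is the method of Yudin, and of Cohn and Kumar [3].

### 1.2 Content of the paper: our main contributions

**A criterion.** For a blockmodel of average density $\rho$, the distance built from a monotone function $f$ of the Laplacian captures the topology if and only if $f'(\rho)=0$. The resistance distance fails for every dense assortative two-community model (Theorem 1).

**The resistance mean.** At density $1-1/M$ it is a Turán graph. Each class of this graph draws equally from two weak planted communities (Theorem 2).

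**The diffusion mean.** We determine it at the densities $1-1/M$ and, for short times, at $2/5$, $5/16$ and $11/50$ (Theorem 3). The main ingredient is the four-cycle inequality (Theorem 4).

### 1.3 Outline of the paper

Section 2 fixes the model and the distances. Section 3 states the theorems and gives the key proofs. Section 4 discusses them, and Section 5 proves the technical lemmata.

## 2 Network ensemble and distances

### 2.1 The network ensemble

Let $\mathcal S$ be the set of adjacency matrices of simple graphs on $[n]$, with $n$ even. A network $B\in\mathcal S$ has neighbourhoods $\mathcal N(i)$, degrees $d_i$, degree matrix $D$ and Laplacian $L=D-B$.

We write $J$ for the all-ones matrix and $\operatorname{av}$ for an average over the free indices. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. A matrix is $o_F(1)$ if its Frobenius norm tends to zero.

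Fix $p,q\in(0,1)$ and a vector $\sigma\in\{\pm1\}^n$ with zero sum. In the blockmodel $\mathcal G(n,p,q)$, edges are independent, with probabilities given by
$$P=\rho J+\kappa\,\sigma\sigma^T,\qquad \rho=\frac{p+q}2,\quad \kappa=\frac{p-q}2 .$$

We draw independent networks $A^{(1)},\dots,A^{(N)}$, where $n\to\infty$, $N\to\infty$ arbitrarily slowly, and $\log N=o(n)$. With high probability,
$$\max_l\|A^{(l)}-P\|=o(n),\quad \max_{i,l}|d_i^{(l)}-\rho n|=o(n),\quad \|\operatorname{av}_lA^{(l)}-P\|_F=o(n).\tag{1}$$
The first two bounds follow from Hoeffding's inequality, a net on the sphere, and a union bound. The third follows from Markov's inequality, since the expected squared norm is at most $n^2/N+n$.

Our proofs apply to any sequence of samples satisfying (1), and to any choice of mean.

### 2.2 The Laplacian distances between networks

**Definition 1.** For a strictly monotone $f\in C^2(\mathbb R)$, let
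$$d_f(A,B)=\|f(L_A/n)-f(L_B/n)\|_F .$$
The *diffusion distance* at time $t>0$ corresponds to $f(x)=e^{-tx}$.

### 2.3 The resistance distance between networks

The effective resistances of a connected network are $R_{ij}=L^\dagger_{ii}+L^\dagger_{jj}-2L^\dagger_{ij}$.

**Definition 2.** The *resistance distance* is given by
$$d_R^2(A,B)=\sum_{i<j}\big(R_{ij}(A)-R_{ij}(B)\big)^2 .$$
A disconnected network is at infinite distance from a connected one.

This sum serves as the squared distance in the proof of [11, Theorem 2] as well.

## 3 Main results

### 3.1 The sample Fréchet mean

**Definition 3.** A *mean* is a minimizer of $\operatorname{av}_l d^2(B,A^{(l)})$ over $B\in\mathcal S$. A distance *captures the topology* if, with high probability, every mean satisfies $\|B-P\|=o(n)$. It *misses the topology* if there is $c>0$ such that, with high probability, $\|B-P^\pi\|\ge cn$ for every mean $B$ and every relabelling $P^\pi$ of $P$.

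The condition $\|B-P\|=o(n)$ is equivalent to convergence in cut norm [8]. It is a weak requirement, since every network in the sample meets it.

We first reduce the minimization to a spectral problem. A *profile* is a sequence of symmetric matrices $W\in[0,1]^{n\times n}$ whose row sums are uniformly $\rho n+o(n)$. Put
$$X_W=(W-\rho J)/n .$$
A profile is *gapped* if $\limsup\lambda_{\max}(X_W)<\rho$. Let $\phi(x)=f(\rho-x)-f(\rho)$, where we take $f(x)=1/x$ for the resistance distance. Define
$$\mathcal J(W)=\|\phi(X_W)-\phi(X_P)\|_F^2+\phi'(0)^2\big(\rho(1-\rho)-\|X_W\|_F^2\big).\tag{2}$$
The last term is the cost of rounding $W$ to a network. It is $o(1)$ when $W$ is already a network of density $\rho+o(1)$.

**Lemma 1.** Every mean $B$ for $d_f$ satisfies $\operatorname{av}|d_i/n-\rho|=o(1)$, and $\mathcal J(B)\le\mathcal J(W)+o(1)$ for every profile $W$.

The resistance distance is so sensitive to the degrees that their integrality contributes at leading order. To account for this, let
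$$y_i(W)=1-\rho+n\big(X_W^2\phi(X_W)\big)_{ii}.$$
If a network $B$ is a gapped profile, then $n(X_B^2)_{ii}=\rho(1-\rho)+o(1)$. Hence, uniformly in $i$,
$$y_i(B)=n\big(X_B^2(\rho I-X_B)^{-1}\big)_{ii}+o(1).\tag{3}$$

**Lemma 2.** There is a function $Q:\mathbb R^n\to\mathbb R$, depending on the sample, with
$$|Q(y)-Q(y')|\le(1+1/n)\operatorname{av}|y_i-y_i'|,\tag{4}$$
such that the following holds. Put $\mathcal R(W)=Q(y(W))+2\rho^4\mathcal J(W)$. Every mean $B$ for $d_R$ is a gapped profile, and $\mathcal R(B)\le\mathcal R(W)+o(1)$ for every gapped profile $W$.

**Lemma 3.** Let $W,W'$ be symmetric with entries in $[0,1]$ and $\|W-W'\|=o(n)$. For $d_f$ we have $\mathcal J(W)=\mathcal J(W')+o(1)$. For $d_R$ and gapped profiles the same holds, and $\operatorname{av}|y_i(W)-y_i(W')|=o(1)$.

These three lemmata are proved in Section 5.

### 3.2 The distances that capture the topology

**Theorem 1.** (a) Let $p\ne q$. The distance $d_f$ captures the topology if $f'(\rho)=0$, and misses it otherwise.

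(b) The resistance distance misses the topology for all $0<q<p<1$.

In particular, the diffusion distance fails at every time $t$. No fixed $f$ works on a whole interval of densities.

*Proof.* (a) If $f'(\rho)=0$, then $\mathcal J(P)=0$, and Lemma 1 gives $\phi(X_B)=\phi(X_P)+o_F(1)$. Approximating the continuous function $\phi^{-1}$ by polynomials yields $\|X_B-X_P\|=o(1)$.

If $f'(\rho)\neq0$, take $W=\rho J+(1+\varepsilon)\kappa\sigma\sigma^T$. Then
$$\mathcal J(W)-\mathcal J(P)=-2f'(\rho)^2\kappa^2\varepsilon+O(\varepsilon^2),$$
which is a negative constant for a small fixed $\varepsilon>0$. Suppose that $\|B-P^\pi\|=o(n)$ along a subsequence. Lemma 3 and (2) give $\mathcal J(B)=\mathcal J(P^\pi)+o(1)\ge\mathcal J(P)-o(1)$, contradicting Lemma 1.

(b) We perturb $P$ without changing $y$. Choose $w\in\{0,\pm1\}^n$ orthogonal to $\mathbf 1$ and $\sigma$, with at most two zero entries. Set
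$$W=\rho J+(\kappa+\varepsilon)\sigma\sigma^T-\eta\, ww^T .$$
The function $\Theta(x)=x^2\phi(x)=x^3/(\rho(\rho-x))$ is strictly increasing for $x<\rho$. For small $\varepsilon>0$ there is therefore a small $\eta>0$ with $\Theta(\kappa+\varepsilon)+\Theta(-\eta)=\Theta(\kappa)$.

Then $W$ is a gapped profile, and $y(W)$ agrees with the constant vector $y(P)=y(P^\pi)$ outside two coordinates. Since $|\phi(-\eta)|\le\phi'(0)\eta$,
$$\mathcal J(W)-\mathcal J(P)\le-2\rho^{-4}\kappa\varepsilon+O(\varepsilon^2)<0 .$$
Thus $\mathcal R(W)\le\mathcal R(P^\pi)-c+o(1)$ for some $c>0$. Lemmata 2 and 3 finish the proof as in (a). ∎

**Remark 1.** The distance $\|A^3-B^3\|_F$ captures the topology at every density. Indeed, (1) gives $(A^{(l)}/n)^3=(P/n)^3+o_F(1)$. Comparison with the candidate $A^{(1)}$ shows that the mean satisfies the same relation, and we take cube roots.

### 3.3 The sample Fréchet mean computed with the resistance distance

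A *balanced blow-up* of a graph $H$ replaces its vertices by independent sets whose sizes differ by at most one, and its edges by complete bipartite graphs. The Turán graph is the balanced blow-up of $K_M$. We say that $B$ is *asymptotically a blow-up of $H$* if it differs from a balanced blow-up of $H$ in $o(n^2)$ edges.

**Theorem 2.** Let $M\ge2$ be an integer and $(p+q)/2=1-1/M$. Assume that $0\le p-q\le\delta_M$, where $\delta_2=1/150$ and $\delta_M=1/(10M)$ for $M\ge3$. With high probability, every resistance mean is asymptotically a blow-up of $K_M$. If $p>q$, each of its $M$ classes contains $n/(2M)+o(n)$ vertices of each community.

For example, the resistance mean of Erdős–Rényi networks of density $1/2$ is asymptotically complete bipartite.

The proof uses two lemmata. The first, proved in Section 5, recognizes blow-ups. Let $\partial(u,v)=|\mathcal N(u)\triangle\mathcal N(v)|/n$.

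**Lemma 4.** Fix $\nu,c>0$ and let $\eta_n\to0$. Suppose that all but $o(n)$ vertices $u$ have $n/\nu+o(n)$ non-neighbours $v$ with $\partial(u,v)\le\eta_n$, and only $o(n)$ other vertices with $\partial(u,v)<c$. Then $\nu$ is an integer, and $B$ is asymptotically a blow-up of a graph on $\nu$ vertices.

The second measures the distance to a Turán graph.

**Lemma 5.** Let $\beta=1-\rho=1/M$, and let $B\in\mathcal S$ satisfy $\operatorname{av}|d_i/n-\rho|=o(1)$. Put $X=X_B$ and $\chi=\operatorname{tr}X^2(X+\beta I)$. Then:

1. $\lambda_{\min}(X)\ge-\beta-o(1)$;
2. $n^{-1}\sum_{i,j}|(X^2+\beta X)_{ij}|=2\chi+o(1)$;
3. $\chi\le2M\|X^2+\beta X\|_F^2+o(1)$;
4. if $\chi=o(1)$, then $B$ is asymptotically a blow-up of $K_M$.

*Proof of Lemma 5.* With $\Delta=D/n-\rho I$, we have
$$X+\beta I=(nI-J-L)/n+\beta J/n+\Delta .$$
The matrix $nI-J-L$ is the Laplacian of the complement, so it is positive semidefinite. A unit eigenvector $z$ of $X$ with eigenvalue below $-\beta$ satisfies $z_i^2\le1/(\beta^2n)$. Hence $\langle z,\Delta z\rangle=o(1)$, which proves part 1.

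Let $G=J-B$, $c=G^2/n$ and $Z=c-\beta G$. Then $X^2+\beta X=Z/n+o_F(1)$, $\operatorname{av}Z_{uw}=o(1)$ and $\operatorname{av}|c_{uu}-\beta|=o(1)$. Moreover, $Z_{uw}\ge0$ when $G_{uw}=0$, and $Z_{uw}\le c_{uu}-\beta$ otherwise. Up to $o(1)$, it follows that
$$\chi=\operatorname{av}(\beta-G_{uw})Z_{uw}=\operatorname{av}(1-G_{uw})Z_{uw}=\tfrac12\operatorname{av}|Z_{uw}|.$$
This proves part 2.

It also shows that $\chi+o(1)$ is the density of triples with $G_{uv}=G_{vw}=1$ and $G_{uw}=0$. Since $c_{uw}\ge c_{uv}+c_{vw}-c_{vv}$, each such triple satisfies
$$Z_{uw}-Z_{uv}-Z_{vw}\ge2\beta-c_{vv}.$$
A pair with $G_{uw}=0$ extends to $nZ_{uw}$ triples. A pair with $G_{uv}=1$ extends to $n(c_{vv}-\beta-Z_{uv})$ triples. Summing over the triples gives $\beta\chi\le2\operatorname{av}Z_{uw}^2+o(1)$, which is part 3.

Finally, $\partial(u,w)=c_{uu}+c_{ww}-2c_{uw}$. If $\chi=o(1)$, then $\operatorname{av}|\partial(u,w)-2\beta B_{uw}|=o(1)$. Lemma 4 applies with $\nu=M$, and the degrees force the quotient graph to be complete. ∎

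*Proof of Theorem 2.* Let $B$ be a mean, and let $x_j$ be the eigenvalues of $X=X_B$. Put
$$v_j=\frac1{\rho-x_j},\qquad E_1=\sum_jx_j^2(v_j-1),\qquad E_2=\sum_jx_j^2(v_j-1)^2 .$$
The $v_j$ are bounded by Lemma 2. We omit additive errors $o(1)$ in this proof.

We have $v_j-1=(x_j+\beta)v_j$, so Lemma 5 gives $0\le x_j+\beta\le v_j-1$. Using $v_j-1=(x_j+\beta)+(x_j+\beta)(v_j-1)$ and part 3 of that lemma, we obtain
$$\chi\le E_1\le\chi+E_2\le(2M+1)E_2 .\tag{5}$$
By (3), $y_i(B)\ge\rho\beta$ for all $i$, and $\operatorname{av}y_i(B)=\rho\beta+E_1$. Thus (4) gives
$$Q(y(B))\ge Q(\rho\beta\mathbf 1)-E_1 .$$

Let $\hat\sigma=\sigma/\sqrt n$, $\theta=\kappa/q$ and $Y=X(\rho I-X)^{-1}$. Then
$$\rho^2\mathcal J(B)=\|Y-\theta\hat\sigma\hat\sigma^T\|_F^2=\rho\beta+2E_1+E_2-2\theta\langle\hat\sigma,Y\hat\sigma\rangle+\theta^2 .$$

For a Turán graph $T$, we have $X_T=-\beta\Pi+o_F(1)$, where $\Pi$ projects onto the vectors of zero sum that are constant on classes. Choose $T$ so that its classes split both communities evenly. Then $\mathcal R(T)=Q(\rho\beta\mathbf 1)+2\rho^2(\rho\beta+\theta^2)$, and Lemma 2 yields
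$$(4\rho^2-1)E_1+2\rho^2E_2\le4\rho^2\theta\langle\hat\sigma,Y\hat\sigma\rangle .\tag{6}$$

To bound the right side, we use the identity
$$\rho\beta\,x_jv_j=x_j(x_j+\beta)+x_j^2(v_j-1)-\rho x_j^2v_j .$$
With part 2 of Lemma 5, it gives $\rho\beta\langle\hat\sigma,Y\hat\sigma\rangle\le2\chi+E_1-\rho\|X\hat\sigma\|^2$. Combining this with (5) and (6), we get
$$\Big(4\rho^2-1+\frac{2\rho^2}{2M+1}-12M\rho\theta\Big)E_1+4M\rho^2\theta\,\|X\hat\sigma\|^2\le o(1).$$

The bracket is at least $1/10-12/149>0$ for $M=2$, and at least $7/9-8/13>0$ for $M\ge3$. Hence $\chi=o(1)$, and $B$ is asymptotically a Turán graph. If $p>q$, we also get $\|X\hat\sigma\|=o(1)$. The projection $\Pi$ of that Turán graph then satisfies $\|\Pi\hat\sigma\|=o(1)$, which is the last assertion. ∎

### 3.4 The sample Fréchet mean computed with the diffusion distance

**Theorem 3.** There is an absolute constant $t_0>0$ with the following property. Let $p=q$. With high probability, every mean for the diffusion distance at time $t$ is asymptotically a blow-up of the graph $H$ below.

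| Density $p$ | Time | $H$ |
|---|---|---|
| $1-1/M$, $M\ge2$ | $t>0$ | the complete graph $K_M$ |
| $2/5$ | $0<t\le t_0$ | the pentagon |
| $5/16$ | $0<t\le t_0$ | the Clebsch graph |
| $11/50$ | $0<t\le t_0$ | the Higman–Sims graph |

A strongly regular graph with parameters $(\nu,k,0,\mu)$ is a $k$-regular triangle-free graph on $\nu$ vertices in which distinct non-adjacent vertices have $\mu$ common neighbours. The last three graphs in the table are the unique such graphs with parameters $(5,2,0,1)$, $(16,5,0,2)$ and $(100,22,0,6)$ [1, 4]. They are the cases $r=(\sqrt5-1)/2$, $r=1$ and $r=2$ of the family
$$\nu=r^2(r+3)^2,\qquad k=r(r^2+3r+1),\qquad \mu=r(r+1),\qquad m=k-\mu=r^2(r+2).$$
As $r$ ranges over $[\sqrt2-1,\infty)$, the density $k/\nu$ takes every value in $(0,1/2]$.

Let $\tau_j=\operatorname{tr}(B/n)^j$ be the density of $j$-cycles, and put
$$\tau_4^*=\frac{k(m+\mu k)}{\nu^3},\qquad\tau_5^*=\frac{\mu^2k(\nu-2k)}{\nu^4},\qquad\varepsilon=\tau_3+\operatorname{av}\Big|\frac{d_i}n-\frac k\nu\Big| .$$

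**Theorem 4.** For each real $r\ge\sqrt2-1$ there is a constant $C$ such that every graph satisfies
$$\Sigma:=\tau_4-\tau_4^*+C\varepsilon\ \ge\ 0 .$$
In particular, $\tau_4\ge\tau_4^*$ for every regular triangle-free graph of degree $kn/\nu$. If $r>\sqrt2-1$, then $C$ can be chosen so that, in addition:

(a) $|\tau_5-\tau_5^*|\le C'\Sigma$ for a constant $C'$;

(b) if $\Sigma\to0$ as $n\to\infty$, then $B$ is asymptotically a blow-up of a strongly regular graph with parameters $(\nu,k,0,\mu)$.

*Proof of Theorem 4.* Give each vertex mass $\nu/n$. Integrals, inner products and operators refer to this measure. Let $c(u,v)$ and $c(u,v,w)$ be the masses of the common neighbourhoods.

We fix a root $u$, and denote averages over $u$ by a bar. The signs $\approx$, $\lesssim$ and $\gtrsim$ allow an additive error whose absolute value averages to $O(\varepsilon)$. All quantities are bounded in terms of $r$. We may therefore replace the mass of any neighbourhood by $k$, and discard configurations that contain a triangle.

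**Step 1: local quantities.** Let $S=[n]\setminus\mathcal N(u)$ and $h=\nu-k$. Let $U$ be the adjacency operator of $S$, and let $V$ be the adjacency operator from $S$ to $\mathcal N(u)$. On $S$, define
$$g=c(u,\cdot)-\mu,\qquad\delta=U\mathbf 1\ge0 .$$
Up to the error in the degree, $\delta=m-g$. Counting paths of length two from $u$ gives
$$\int_S1\approx h,\qquad\int_Sg\approx k^2-\mu h=m,\qquad\int_S\delta\approx m(h-1)=k(\nu-2k).$$
Set
$$s=\int_Sg^2-m^2,\qquad\omega=\int_S\delta g^2\ge0,\qquad\xi=\langle g,Ug\rangle .$$
The Cauchy–Schwarz inequality gives
$$|\xi|\le\omega,\qquad\|Ug\|^2\le\langle\delta,U(g^2)\rangle\lesssim k\omega .\tag{7}$$
Also $\langle\delta,g\rangle\approx-s$ and $\int_S g^3\approx m^3+ms-\omega$. The moments $T_j=\int c(u,v)^j\,dv$ thus satisfy
$$T_2\approx k(m+\mu k)+s,\qquad T_3\approx k(mk+m\mu+\mu^2k)+(m+3\mu)s-\omega .\tag{8}$$

**Step 2: a square.** On $S\times S$, consider the kernels
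$$K(v,w)=(r+2)c(u,v,w)-c(v,w)+rB_{vw},$$
$$\Lambda(v,w)=r+g(v)+g(w)+\frac rm\,g(v)g(w).$$
We expand $\iint(K-\Lambda)^2\ge0$. Its three terms have the same constant part,
$$\Omega=kr^3(3r^4+19r^3+42r^2+35r+5).$$

*The term $\iint K^2$.* Integrate over $S\times S$ and average over $u$. Up to $O(\varepsilon)$:

- $c(u,v,w)^2$ contributes $\bar T_3$, since both count copies of $K_{2,3}$;
- $c(u,v,w)c(v,w)$ contributes $k\bar T_2$;
- $c(v,w)^2$ contributes $(\nu-2k)\bar T_2+\bar T_3$, since the roots adjacent to neither $v$ nor $w$ have mass $\nu-2k+c(v,w)$;
- $B_{vw}^2$ contributes $k(\nu-2k)$, and the other products count triangles.

Using (8), we find, up to $O(\varepsilon)$,
$$\begin{aligned}\operatorname{av}_u\iint K^2&=(r^2+4r+5)\bar T_3+\big(\nu-2(r+3)k\big)\bar T_2+r^2k(\nu-2k)\\&=\Omega+(r^5+8r^4+22r^3+26r^2+9r)\bar s-(r^2+4r+5)\bar\omega .\end{aligned}\tag{9}$$

*The term $\iint\Lambda^2$.* This depends only on $\int_S1$, $\int_Sg$ and $\int_Sg^2$:
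$$\begin{aligned}\iint\Lambda^2&\approx(rh+m)^2+2(h+r)(rm+m^2+s)+\Big(m+rm+\frac{rs}m\Big)^2\\&=\Omega+(2r^4+10r^3+14r^2+2r)s+\frac{r^2}{m^2}s^2 .\end{aligned}\tag{10}$$

*The term $\iint K\Lambda$.* It equals $r\langle\mathbf 1,K\mathbf 1\rangle+2\langle\mathbf 1,Kg\rangle+\frac rm\langle g,Kg\rangle$. As an operator,
$$K=(r+1)V^*V-U^2+rU .$$
We may replace $V\mathbf 1$ by $k$, and $\int_{\mathcal N(u)}Vg=\int_S(g+\mu)g\approx mk+s$. Therefore
$$\begin{aligned}\langle\mathbf 1,K\mathbf 1\rangle&\approx(r+1)k^3-(m-r)k(\nu-2k)-s,\\ \langle\mathbf 1,Kg\rangle&\approx(r+1)k(mk+s)+(m-r)s+\xi,\\ \langle g,Kg\rangle&\gtrsim(r+1)(mk+s)^2/k-k\omega+r\xi .\end{aligned}$$
The last line uses (7) and the Cauchy–Schwarz inequality on $\mathcal N(u)$. Since $\xi\ge-\omega$ and $(r^2+rk)/m=r+1$,
$$\iint K\Lambda\gtrsim\Omega+(2r^4+10r^3+14r^2+r)s+\frac{r(r+1)}{mk}s^2-(r+3)\omega .\tag{11}$$

Inserting (9), (10) and (11) into the square gives
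$$(r^5+6r^4+12r^3+12r^2+9r)\,\bar s\ \ge\ \frac{r^3(r^2+3r+3)}{m^2k}\,\overline{s^2}+(r^2+2r-1)\,\bar\omega-O(\varepsilon).\tag{12}$$

**Step 3: conclusion.** By (8), $\nu^3(\tau_4-\tau_4^*)=\bar s+O(\varepsilon)$. Since $r^2+2r-1\ge0$, inequality (12) proves the first assertion. If $r>\sqrt2-1$ and $C$ is large, it also gives
$$\overline{s^2}+|\bar s|+\bar\omega+\varepsilon=O(\Sigma).$$
Part (a) follows from this and (7), because
$$\nu^4\tau_5=\operatorname{av}_u\langle g+\mu,U(g+\mu)\rangle+O(\varepsilon)=\nu^4\tau_5^*+\bar\xi-2\mu\bar s+O(\varepsilon).$$

Now suppose that $\Sigma\to0$. As $\bar\omega\to0$, almost every non-adjacent pair has $g=o(1)$ or $\delta=o(1)$. In the second case $g=m+o(1)$. As $\overline{s^2}\to0$, the vertices of the second kind have mass $1+o(1)$ for almost every root.

Outside $o(n^2)$ pairs, $\nu\,\partial(u,v)=2k-2c(u,v)+o(1)$. This is $2m+o(1)$ in the first case, $o(1)$ in the second, and $2k+o(1)$ for adjacent pairs. Lemma 4 therefore applies. The quotient graph is $k$-regular and triangle-free, and its distinct non-adjacent vertices have $\mu$ common neighbours. This proves (b). ∎

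*Proof of Theorem 3.* Here $\rho=p$, $X_P=0$ and $\phi(x)=e^{-t\rho}(e^{tx}-1)$. Let
$$\Psi(z)=\Big(\frac{e^z-1}z\Big)^2=\int_0^1\!\!\int_0^1e^{(a+b)z}\,da\,db .$$
All derivatives of $\Psi$ are positive. Let $B$ be a mean, and let $T$ be a balanced blow-up of $H$. Lemma 1 gives
$$\operatorname{tr}X_B^2\Psi(tX_B)\le\operatorname{tr}X_T^2\Psi(tX_T)+o(1).\tag{13}$$
Both networks satisfy $XJ/n=o_F(1)$, and so $\operatorname{tr}X^j=\tau_j-\rho^j+o(1)$ for $j\ge2$.

If $H=K_M$, the right side of (13) is $\rho\beta\,\Psi(-t\beta)+o(1)$. By part 1 of Lemma 5 and convexity, the left side exceeds this by at least $t\Psi'(-t\beta)\chi-o(1)$, and $\chi\ge-o(1)$. Hence $\chi=o(1)$, and part 4 of that lemma applies.

In the other cases, the nontrivial eigenvalues of $H$ are the roots $r$ and $-r(r+2)$ of $x^2+\mu x-m$. Let $b(z)=\sum_{j=0}^3b_jz^j$ be the cubic that matches $\Psi$ and $\Psi'$ at $tr/\nu$ and $-tr(r+2)/\nu$. Since $\Psi^{(4)}>0$, the Hermite remainder formula gives $\Psi\ge b$ on $\mathbb R$. Also, $b_j\to\Psi^{(j)}(0)/j!>0$ as $t\to0$.

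Replacing $\Psi$ by $b$ cannot increase the left side of (13), and changes the right side by $o(1)$. The densities $\tau_3,\tau_4,\tau_5$ of $T$ tend to $0,\tau_4^*,\tau_5^*$. For $B$ we have $\varepsilon=\tau_3+o(1)$. Theorem 4 thus gives
$$\begin{aligned}o(1)&\ge b_1t\,\tau_3+b_2t^2(\tau_4-\tau_4^*)+b_3t^3(\tau_5-\tau_5^*)\\&\ge t(b_1-Cb_2t)\,\varepsilon+t^2(b_2-C'b_3t)\,\Sigma-o(1).\end{aligned}$$
Both coefficients are positive for $t\le t_0$, if $t_0$ is small enough. Hence $\Sigma\to0$. Theorem 4(b) and the uniqueness of $H$ complete the proof. ∎

**Remark 2.** Condition (1) also holds if the sample is drawn with parameters that merely converge to $(p,q)$. By a diagonal argument, Theorems 2 and 3 are therefore stable. For each $\eta>0$, they hold with an error of $\eta n^2$ edges throughout a neighbourhood of the stated parameters.

## 4 Discussion of our results

A distance can detect communities and still produce a mean that misrepresents them. By (2), the obstruction is the first-order response $\phi'(0)$ of the distance to individual edges. Enlarging the sample does not remove it.

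The resulting errors are macroscopic. In Theorem 2 with $p>q$, each observed network reveals the two communities, while the mean shows $M$ unrelated classes. In Theorem 3 at density $11/50$, a sample without structure has a mean with one hundred classes and almost no triangles. Features of such means should not be attributed to the data without further checks. Remark 1 gives a distance that is free of this defect.

Our results concern fixed densities and unweighted means. They do not address sparse networks or weighted relaxations. We have not computed $t_0$, nor determined the minimizers at other densities. It would also be interesting to remove the degree term from Theorem 4, which would answer Razborov's question at density $11/50$ without a regularity assumption.

## 5 Additional proofs

### 5.1 Matrix estimates and proof of Lemma 3

Let $X,Y$ be symmetric, with Frobenius norms at most $1$ and $\|X-Y\|=o(1)$. Let $\psi$ be continuous on a fixed compact interval containing their spectra. Polynomial approximation gives $\|\psi(X)-\psi(Y)\|=o(1)$. Exchanging one factor at a time and using Hölder's inequality, we get
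$$\|X^2\psi(X)-Y^2\psi(Y)\|_F+\|X^3\psi(X)-Y^3\psi(Y)\|_*=o(1).\tag{14}$$

Write $\phi(x)=\phi'(0)x+x^2\psi(x)$ with $\psi$ continuous. The entries of $X_W$ are at most $1/n$ in absolute value, so the entries of $\phi(X_W)$ are $O(1/n)$. For the same reason, $y(W)$ is bounded. From (1) and (14),
$$\operatorname{av}_l\phi(X_{A^{(l)}})=\phi(X_P)+o_F(1).\tag{15}$$

*Proof of Lemma 3.* Up to a constant, $\mathcal J(W)$ equals
$$\operatorname{tr}\big(\phi(X_W)^2-\phi'(0)^2X_W^2\big)-2\operatorname{tr}\phi(X_W)\phi(X_P).$$
The function $\phi(x)^2-\phi'(0)^2x^2$ is $x^3$ times a continuous function, so (14) controls the first term. The second term changes by $o(1)$ because $\phi(X_P)$ has rank at most one. The function $x^2\phi(x)$ is also $x^3$ times a continuous function. The claim about $y$ follows, since the trace norm bounds the $\ell_1$ norm of the diagonal. ∎

We need two more estimates for symmetric matrices $U,V$. Expanding in their eigenbases gives
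$$\|\psi(U)-\psi(V)\|_F\le\operatorname{Lip}(\psi)\,\|U-V\|_F .\tag{16}$$
Next, let $\psi\in C^1(\mathbb R)$ with $\psi(0)=0$. If $\|U\|_F\le1$, $\|V\|\le1$ and $UV=o_F(1)$, then
$$\psi(U+V)=\psi(U)+\psi(V)+o_F(1).\tag{17}$$
For polynomials this holds because every mixed word contains $UV$ or $VU$. In general, approximate $\psi$ in $C^1[-2,2]$ by a polynomial vanishing at $0$. By (16), a remainder with Lipschitz constant $\eta$ contributes at most $2\eta$.

### 5.2 Networks with prescribed degrees

**Lemma 6.** Let $W$ be a profile. Let $z_i$ be integers with even sum, uniformly equal to $\rho n+o(n)$. For large $n$ there is $B\in\mathcal S$ with degrees $z_i$ and $\|B-W\|=o(n)$.

*Proof.* Choose $\eta=\eta_n\to0$, with $\eta\ge n^{-1/3}$, such that the $z_i$ and the row sums of $W$ are within $\eta n$ of $\rho n$. Draw independent edges with probabilities $W'=(1-\sqrt\eta)W+\sqrt\eta\,\rho J$. Some outcome $B_0$ satisfies $\|B_0-W'\|\le\eta n$ and $|d_i-z_i|\le3\eta n$.

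We correct the degrees with two moves, in which $i=j$ is allowed and $a,b$ are distinct vertices outside $\{i,j\}$.

- To raise the degrees of $i$ and $j$, find an edge $ab$ with $a\notin\mathcal N(i)$ and $b\notin\mathcal N(j)$. Replace it by $ia$ and $jb$.
- To lower them, find a non-edge $ab$ with $a\in\mathcal N(i)$ and $b\in\mathcal N(j)$. Replace $ia$ and $jb$ by it.

A surplus at $i$ and a deficit at $j$ are removed by lowering $(i,j)$ and then raising $(j,j)$. The total discrepancy is even, so $O(\eta n^2)$ moves suffice.

Throughout the process, the degrees are $\rho n+O(\eta n)$. Any two sets of linear size are joined by at least $c\sqrt\eta\,n^2-O(\eta n^2)>0$ edges, and the same bound holds for non-edges. Hence every move is available. The final network satisfies $\|B-B_0\|_F=o(n)$. ∎

### 5.3 Proof of Lemma 1

Let $B\in\mathcal S$ and $\Delta=D/n-\rho I$. Suppose first that $\operatorname{av}\Delta_{ii}^2=o(1)$. Then $B\Delta/n$ and $X_BJ/n$ are $o_F(1)$. Since $f(L/n)=f(\rho)I+\phi(B/n-\Delta)$, two applications of (17) give
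$$f(L/n)=f(D/n)+\phi(X_B)+\phi(\rho)J/n+o_F(1).$$
Average this over the sample and use (15). With $\bar f_i=\operatorname{av}_lf(d_i^{(l)}/n)=f(\rho)+o(1)$, we get
$$\bar F:=\operatorname{av}_lf(L^{(l)}/n)=\operatorname{diag}(\bar f_i)+\phi(X_P)+\phi(\rho)J/n+o_F(1).$$

The means are the minimizers of $F(B)=\|f(L/n)-\bar F\|_F^2$. Put $\mathcal D(B)=\sum_i(f(d_i/n)-\bar f_i)^2$. The diagonal of $\phi(X_B)-\phi(X_P)$ is $o_F(1)$, so under our supposition
$$F(B)=(1+o(1))\,\mathcal D(B)+\mathcal J(B)+o(1).\tag{18}$$

Given a profile $W$, apply Lemma 6 with $z_i=nf^{-1}(\bar f_i)+O(1)$. The resulting network has $\mathcal D=O(1/n)$. By Lemma 3,
$$\min F\le\mathcal J(W)+o(1)=O(1).$$

Now let $B$ be a mean. By (16), $\|f(L/n)-f(D/n)\|_F=O(1)$, and hence $\mathcal D(B)=O(1)$. Since $f$ is strictly monotone, this forces $\operatorname{av}\Delta_{ii}^2=o(1)$. Thus (18) applies to $B$, and $\mathcal J(B)\le\mathcal J(W)+o(1)$. ∎

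### 5.4 Proof of Lemma 2

**The objective.** For a connected network let $\Gamma=nL^\dagger$. Let $\bar\Gamma$ be its average over the sample, and put $E=\Gamma-\bar\Gamma$. Since $E\mathbf 1=0$, the means minimize
$$F(B)=n^2\sum_{i<j}\big(R_{ij}(B)-\operatorname{av}_lR_{ij}(A^{(l)})\big)^2=n\sum_iE_{ii}^2+(\operatorname{tr}E)^2+2\|E\|_F^2 .\tag{19}$$

**Expansion of $\Gamma$.** Let $d$ be the vector of degrees. The relation $D\Gamma=nI-J+B\Gamma$ and its transpose give the exact identity
$$D\Gamma D=nD+nB-\mathbf 1d^T-d\mathbf 1^T+B\Gamma B .\tag{20}$$
If $B$ is a profile and $X=X_B$, then
$$\|(L+\rho J)/n-(\rho I-X)\|=o(1).$$
So $B$ is gapped exactly when it is connected and $\|\Gamma\|=O(1)$. In that case, $\Gamma=(\rho I-X)^{-1}-J/(\rho n)$ up to $o(1)$ in operator norm.

We have $B\Gamma B=n^2X\Gamma X$, and the rows of $X$ have norms at most $n^{-1/2}$ and sums $o(1)$. For gapped $B$, (20) and (3) therefore give, uniformly in $i\neq j$,
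$$\Gamma_{ij}=\phi(X)_{ij}-\frac1{\rho n}+o\Big(\frac1n\Big),\qquad\frac n{\Gamma_{ii}}=d_i-y_i(B)+2\rho+o(1).\tag{21}$$
By (1), this applies to every network in the sample.

Put $a_i=n/\bar\Gamma_{ii}-2\rho=\rho n+o(n)$ and $e=d-a-y(B)$. Then
$$\rho^2nE_{ii}=-(1+o(1))e_i+o(1).$$
Write $\mathcal Q(e)=\operatorname{av}e_i^2+\bar e^{\,2}$, where $\bar e=\operatorname{av}e_i$. From (15), (19) and (21), every network that is a gapped profile satisfies
$$\rho^4F(B)=(1+o(1))\,\mathcal Q\big(d-a-y(B)\big)+2\rho^4\mathcal J(B)+o(1).\tag{22}$$

**The function $Q$.** Define
$$Q(y)=\min_{z\in\mathbb Z^n}\mathcal Q(z-a-y).$$
At a minimizer, put $e=z-a-y$. Changing $z_i$ by $\pm1$ cannot lower $\mathcal Q$, so $2|e_i+\bar e|\le1+1/n$. Averaging gives $|\bar e|\le1/2$, and then $|e_i|\le2$.

Along a segment, $Q$ is a minimum of finitely many quadratics. The active quadratic has partial derivatives $-2(e_i+\bar e)/n$. This proves (4).

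**Upper bound.** Let $W$ be a gapped profile, and let $z$ attain $Q(y(W))$. Then $z_i=a_i+O(1)$. We make the sum of the $z_i$ even by changing one coordinate, at cost $O(1/n)$. Lemma 6 provides a gapped network with these degrees. By Lemma 3 and (22),
$$\rho^4\min F\le\mathcal R(W)+o(1)=O(1).$$

**Lower bound.** Let $B$ be a mean. By (19) and the upper bound, $\|\Gamma\|=O(1)$ and $\Gamma_{ii}=1/\rho+o(1)$ uniformly.

Testing $L$ on the $i$-th basis vector, projected orthogonally to $\mathbf 1$, gives $2d_i\ge n/\|\Gamma\|$. Identity (20) then yields $\Gamma_{ii}=n/d_i+O(1/n)$, so $d_i=\rho n+o(n)$ uniformly. Thus $B$ is a gapped profile. Its degrees are integers, so (22) gives $\rho^4F(B)\ge\mathcal R(B)-o(1)$. ∎

### 5.5 Proof of Lemma 4

Among the non-exceptional vertices, choose a maximal family $u_1,u_2,\dots$ at mutual distance $\partial\ge c$. Let $V_a$ be the set of non-neighbours of $u_a$ within distance $\eta_n$ of it. These sets are disjoint and have size $n/\nu+o(n)$, so their number is bounded. By maximality, they cover all but $o(n)$ vertices. Hence there are exactly $\nu$ of them.

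For all but $o(n^2)$ pairs $(v,w)\in V_a\times V_b$, we have $B_{vw}=B_{u_aw}=B_{vu_b}$. A $\{0,1\}$-valued function of $w$ that agrees on almost all pairs with a function of $v$ is almost constant. So $B$ is almost constant on every block, and the constant is $0$ when $a=b$. Reassigning $o(n)$ vertices balances the classes. ∎
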